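# Local SGD with Shuffling and Few Rounds: Exact Exponents and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Yun, Rajput and Sra showed that **local Random Reshuffling** has error $\tilde{\mathcal O}(1/(NK^2))$ on homogeneous Polyak-Łojasiewicz problems with $N$ components, provided the number of epochs $K$ is large and the machines average after every epoch. We determine how much of this rate survives when they average only $R$ times. Let $\kappa$ be the condition number and $\theta_R=1-(\frac{\kappa}{\kappa+1})^R$. For fixed $\kappa$ and $R$, if the machines hold the same *components*, the worst-case error is
$$\tilde\Theta\big((NK^3)^{-\theta_R}+(NK^2)^{-1}\big).$$
The $K^{-2}$ rate therefore survives exactly when $R\ge\log 3/\log(1+1/\kappa)$. If the machines share only their *objective*, the error is $\tilde\Theta((NK^2)^{-\theta_R})$. In that case no fixed number of rounds suffices, and no choice of permutations helps. With one epoch per round, our results improve the known small-epoch lower bound by a power of $N$ and give a matching upper bound.

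## 1 Introduction

In federated averaging (McMahan et al., 2017), each machine makes several shuffled passes over its data, and then a server averages the models. Yun et al. (2022) analyze this method, called **local RR**, under the Polyak-Łojasiewicz (PŁ) condition. They assume that the machines synchronize at least once per epoch. With identical local objectives, one synchronization per epoch and $K\gtrsim\kappa\log(MNK^2)$, they prove the rate $\tilde{\mathcal O}(1/(NK^2))$ for $M$ machines. They also show that it is tight in $N$ and $K$.

That result spends $K$ rounds of communication. For a convex objective one round would do, because averaging cannot increase the mean loss. Under the PŁ condition it can, so the number of rounds needed is unclear.

Yun et al. also leave two related questions open. They suspect that their small-epoch lower bound $\Omega(1/(MNK))$ is loose, and they ask for regimes in which local RR beats minibatch RR. A recent survey (Emmanouilidis, 2027) still lists their bounds as the best known for local RR on PŁ problems.

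The answer depends on a feature of shuffling. Its error consists of a bias of order $K^{-1}$ and fluctuations of the smaller order $K^{-3/2}$. Averaging does harm only when the machines drift apart. Machines with the same components have the same bias, so only the fluctuations separate them. Machines that split the same objective into different components have different biases, and they separate sooner.

### 1.1 Our contributions

- In Section 3, we prove upper bounds for any number of rounds and any number of epochs per round (Theorems 1 and 2). For fixed $R$, local RR beats minibatch RR by a polynomial factor.
- In Section 4, we prove lower bounds with the same exponents, for every $\kappa\ge2$ and $M\ge2$ (Theorems 3 and 4). They give the threshold $\log3/\log(1+1/\kappa)$. They also separate the two notions of homogeneity of Yun et al., which have the same rate under synchronization once per epoch.
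- In Section 5, we discuss coordinated permutations. For identical objectives, neither synchronized shuffling nor any data-dependent ordering can bypass our lower bound.

Appendix A compares these results with earlier work.

## 2 Problem setup

**Notation.** We write $[a]=\{1,\dots,a\}$, $t_+=\max\{t,0\}$ and $\log_+t=(\log t)_+$. The letters $c,C$ denote positive universal constants, and $\mathcal O(\cdot)$ hides only such constants.

**Optimization task.** Machine $m\in[M]$ holds components $f^m_1,\dots,f^m_N$ with mean $F^m$. We minimize $F=\frac1M\sum_mF^m$, whose minimum value is $F^*$, starting from $y_0$.

**Algorithm.** Local RR runs for $R$ rounds. In round $r$, every machine starts from $y_{r-1}$ and runs $E$ epochs with step-size $\eta_r$. In each epoch, machine $m$ draws an independent uniform permutation $\sigma$ of $[N]$ and applies
$$x\leftarrow x-\eta_r\nabla f^m_{\sigma(i)}(x),\qquad i=1,\dots,N.$$
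The average of the $M$ resulting points is $y_r$. There are $K=ER$ epochs in total, and the synchronization interval is $B=EN$. With $E=1$ and a constant step-size, this is Algorithm 1 of Yun et al. with $B=N$. We assume $M,N\ge2$ throughout.

**Definition 1 (Function classes).** The class $\mathcal F_{\rm obj}$ consists of the instances such that

- $F^1=\dots=F^M=F$, and $\frac12\|\nabla F\|^2\ge\mu(F-F^*)$ everywhere;
- every $\nabla f_i^m$ is $L$-Lipschitz, and $\|\nabla f^m_i-\nabla F\|\le\nu$ everywhere;
- $F(y_0)-F^*\le\nu^2/\mu$.

The subclass $\mathcal F_{\rm cmp}$ also requires $f^1_i=\dots=f^M_i$ for every $i$.

These are the objective-wise and component-wise homogeneous settings of Yun et al., with a normalized initial gap. We set
$$\kappa=\frac L\mu,\qquad\gamma=\frac{\kappa}{\kappa+1},\qquad\theta_r=1-\gamma^r,\qquad P=C_0\,\kappa R^2\log(MNK),$$
where $C_0$ is a sufficiently large universal constant. Note that
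$$\theta_r-\theta_{r-1}=\gamma^r/\kappa,\qquad\textstyle\sum_{r\ge1}\gamma^r=\kappa.\tag{1}$$

## 3 Convergence analysis of local RR with few rounds

### 3.1 Upper bound for identical components

**Theorem 1 (Upper bound on $\mathcal F_{\rm cmp}$).** *Let $A=\frac12\log_+(NE^3/P^{10})$ and $\eta_r=A\gamma^r/(LNE)$. For every instance in $\mathcal F_{\rm cmp}$,*
$$\mathbb E[F(y_R)-F^*]\le\frac{C\nu^2}{\mu}\left[\Big(\frac{P^{10}}{NE^3}\Big)^{\theta_R}+\frac{P^4}{NE^2}\right].$$

*Proof.* See Appendix B. In time $T=\eta B$, the quantity $\sqrt{F-F^*}$ contracts by $e^{-\mu T}$. Meanwhile the distance between machines grows to about $e^{LT}(NE^3)^{-1/2}$. Balancing the two effects in each round gives $\theta_R$. The bias is common to all machines, so it enters only the second term. ∎

### 3.2 Upper bound for identical objectives

**Theorem 2 (Upper bound on $\mathcal F_{\rm obj}$).** *Let $A=\frac12\log_+(NE^2/P^{10})$ and $\eta_r=A\gamma^r/(LNE)$. For every instance in $\mathcal F_{\rm obj}$,*
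$$\mathbb E[F(y_R)-F^*]\le\frac{C\nu^2}{\mu}\Big(\frac{P^{10}}{NE^2}\Big)^{\theta_R}.$$

*Proof.* See Appendix B. The per-epoch differences between machines need no longer have mean zero, which costs a factor $\sqrt E$ in their distance. ∎

**Constant step-sizes.** If $E\ge P^2$, both theorems also hold with the constant step-size $\eta_r\equiv\eta_1$, with an extra factor $(2P)^{2R}$. We prove this in Appendix B.3.

**Comparison with minibatch RR.** With the same $B=EN$, minibatch RR makes $R$ steps of gradient descent. Suppose $\kappa>1$, and take a noiseless quadratic with $R+1$ distinct eigenvalues. Any $R$ gradient steps leave at least a positive fraction of the initial gap, depending only on $\kappa$ and $R$. In contrast, the error of local RR decays polynomially in $N$ and $K$.

## 4 Matching lower bounds

### 4.1 Lower bound for identical components

**Theorem 3 (Lower bound on $\mathcal F_{\rm cmp}$).** *Suppose $\kappa\ge2$ and $N$ is even. There is an instance in $\mathcal F_{\rm cmp}$ such that, for all $\eta_1,\dots,\eta_R\in[0,\frac1{2\mu}]$,*
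$$\mathbb E[F(y_R)-F^*]\ge\frac{c\nu^2}{\mu}\left[\frac{P^{-90R}}{(NE^3)^{\theta_R}}+\frac1{NK^2}\right].$$

*Proof.* See Appendices C and E. The instance is a chain of stages. In each stage, one coordinate decays at a rate close to $\mu$ while another is unstable at a rate close to $L$. A machine leaves the unstable point in one of two directions, and each direction raises its own counter. The next stage starts only when both counters are raised. With high probability no machine raises both, but their average can. ∎

### 4.2 Lower bound for identical objectives

**Theorem 4 (Lower bound on $\mathcal F_{\rm obj}$).** *Suppose $\kappa\ge2$. There is an instance in $\mathcal F_{\rm obj}$ such that, for all $\eta_1,\dots,\eta_R\in[0,\frac1{2\mu}]$ and every choice of the $MK$ permutations,*
$$F(y_R)-F^*\ge\frac{\nu^2}{\mu}\cdot\frac{P^{-90R}}{(NE^2)^{\theta_R}}.$$

*Proof.* See Appendices C and D. We use the same chain, and let the oscillation within an epoch push two groups of machines in opposite directions. ∎

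**Remark 1 (Step-size range).** For $\kappa\ge4$, the range $[0,\frac1{2\mu}]$ contains $[0,2/L]$. Larger constant step-sizes make no progress on an additional coordinate with objective $Lx^2/2$. So for $\kappa\ge4$ both theorems extend, up to a constant factor, to all constant step-sizes.

### 4.3 Discussion

Since $K=ER$, Theorems 1–4 give the following.

**Corollary 5 (Exact exponents).** *Fix $\kappa\ge2$, $M$ and $R$, and let $N$ be even. Up to polylogarithmic factors in $N$ and $K$, the worst-case expected error of local RR with the best step-sizes in $[0,\frac1{2\mu}]$ is $\nu^2/\mu$ times*
$$(NK^3)^{-\theta_R}+(NK^2)^{-1}\ \text{ on }\mathcal F_{\rm cmp},\qquad\quad(NK^2)^{-\theta_R}\ \text{ on }\mathcal F_{\rm obj}.$$

**How many rounds preserve the $K^{-2}$ rate?** For fixed $N$, the exponent of $1/K$ on $\mathcal F_{\rm cmp}$ is $\min\{2,3\theta_R\}$. It equals $2$ if and only if
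$$R\ge\frac{\log3}{\log(1+1/\kappa)},$$
which is about $1.1\kappa$ for large $\kappa$. On $\mathcal F_{\rm obj}$, the exponent is $2\theta_R<2$ for every $R$. For example, $\kappa=2$ gives these exponents:

| Rounds $R$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Identical components | $1$ | $5/3$ | $2$ | $2$ |
| Identical objectives | $2/3$ | $10/9$ | $38/27$ | $130/81$ |

A single machine attains the exponent $2$ (Ahn et al., 2020; Yun et al., 2022). Whenever the exponent above is smaller, using several machines is polynomially worse than using one.

**The small-epoch regime.** Take $B=N$, so that $R=K$. For fixed $K$ and $\kappa$, the error is $\tilde\Theta(N^{-\theta_K})$, and $\theta_K\le K/\kappa$. Both the small-epoch lower bound of Yun et al. and the extra term suggested in their Remark 2 are of order $1/N$. On the PŁ class, the true error is larger by a power of $N$.

## 5 Coordinated shuffling: can it bypass the lower bounds?

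Yun et al. bypass their own lower bounds with synchronized shuffling, in which the machines use cyclic shifts of one random permutation. Our upper bounds use only the law of each machine's own permutations, so they also hold for that scheme.

On $\mathcal F_{\rm obj}$, coordination cannot improve the exponent. Theorem 4 holds for every sequence of permutations. It therefore covers synchronized shuffling and gradient-balancing orders (Lu et al., 2022; Cooper et al., 2023). Independent reshuffling already attains the best exponent.

On $\mathcal F_{\rm cmp}$, giving every machine the same permutation reduces the method to single-machine RR and removes the first term of Theorem 3. The second term remains whenever each permutation is uniform given the past (Appendix E.2). We do not know whether the first term is necessary for cyclically shifted permutations.

## 6 Conclusion

We found the exact convergence exponents of local RR with a fixed number of rounds on homogeneous PŁ problems. With shared components, about $\kappa\log3$ rounds are necessary and sufficient to keep the $K^{-2}$ rate. With only a shared objective, no fixed number suffices. Our upper and lower bounds differ by a factor $P^{\mathcal O(R)}$, and they do not cover $B<N$ or heterogeneous objectives.

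## A Comparisons with existing results

**Local methods.** The closest work is Yun et al. (2022). Their lower bounds use convex instances, as do those of Woodworth et al. (2020) and Glasgow et al. (2022) for local SGD, so averaging never raises the mean loss there. Mishchenko et al. (2022) and Horváth et al. (2022) give upper bounds for federated reshuffling.

For with-replacement sampling under the PŁ condition, Haddadpour et al. (2019) use polynomially many rounds. Spiridonoff et al. (2021) show that one round suffices asymptotically for a fixed function that is twice differentiable near a unique minimizer. Our instances depend on $N$ and $K$ and have many minimizers. Zhang et al. (2016) observed that one-shot averaging can fail without convexity.

**Single-machine shuffling.** The order $1/(NK^3)$ is familiar as an error term for quadratics (Safran and Shamir, 2020; Rajput et al., 2020) and under Lipschitz Hessians (Li, 2026). Here it measures the spread between machines, with no second-order assumption. The lower bound $1/(NK^2)$ is known for constant step-sizes and $B\le N$ (Rajput et al., 2020; Yun et al., 2022; Cha et al., 2023).

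**Borrowed ideas.** Appendix E.2 uses the piecewise quadratic of Rajput et al. (2020). Chains of smooth gates and of saddles appear in Carmon et al. (2020) and Du et al. (2017). The vectors in Appendix D are the classical simplex example from the Steinitz rearrangement problem.

## B Proofs of upper bounds

In all proofs we take $\mu=\nu=1$ and $L=\kappa$. This loses nothing: replace each $f$ by $\frac{\mu}{\nu^2}f(\frac\nu\mu\,\cdot)$ and $\eta$ by $\mu\eta$. We write
$$\varepsilon=(NE^3)^{-1/2}\ \text{ for }\mathcal F_{\rm cmp},\qquad\varepsilon=(NE^2)^{-1/2}\ \text{ for }\mathcal F_{\rm obj}.$$

Let $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ and $v=\sqrt{F-F^*}$. Smoothness gives $\|\nabla F\|\le\sqrt{2\kappa}\,v$, so $v$ is $\sqrt{\kappa/2}$-Lipschitz.

### B.1 One epoch

**Lemma 6.** *Let $\eta\le1/\kappa$ and $h=\kappa\eta N$. Let $\Phi_\sigma$ be the epoch map of any machine, and let $\Phi$ denote $N$ gradient steps on $F$. Both maps are $e^h$-Lipschitz, and*
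$$v(\Phi(x))\le e^{-h/\kappa+h^2/(2\kappa N)}v(x),\qquad\|\Phi_\sigma(x)-\Phi(x)\|_2\le\eta\sqrt{2N}e^h.\tag{2}$$
*If $h\le1$, then also*
$$\sqrt{\kappa/2}\,\|\Phi_\sigma(x)-\Phi(x)\|_2\le2h^2N^{-1/2}(1+v(x)).\tag{3}$$

*Proof.* Each step is $(1+\kappa\eta)$-Lipschitz. By smoothness and the PŁ condition, a gradient step multiplies $v^2$ by at most $1-2\eta+\kappa\eta^2$. This gives the first two claims.

Suppose that vectors $c_{t,i}$ satisfy $\sum_ic_{t,i}=0$ and $\frac1N\sum_i\|c_{t,i}\|^2\le s^2$ for each $t$. For $t\ne t'$,
$$\mathbb E\langle c_{t,\sigma(t)},c_{t',\sigma(t')}\rangle=-\frac{\sum_i\langle c_{t,i},c_{t',i}\rangle}{N(N-1)}\le\frac{s^2}{N-1}.$$
Hence, for $n\le N$,
$$\Big\|\sum_{t\le n}c_{t,\sigma(t)}\Big\|_2\le\sqrt{2N}\,s.\tag{4}$$

Let $x_t$ and $z_t$ be the iterates of RR and of gradient descent from $x$. Put $\Delta_i=\nabla f_i^m-\nabla F$ and $Z_t=\sum_{j\le t}\Delta_{\sigma(j)}(z_{j-1})$. Then
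$$\|x_t-z_t\|_2\le\eta\|Z_t\|_2+\kappa\eta\sum_{j<t}\|x_j-z_j\|_2.$$
The points $z_j$ are deterministic, so (4) gives $\|Z_t\|_2\le\sqrt{2N}$. By induction, $\|x_t-z_t\|_2\le\eta\sqrt{2N}(1+\kappa\eta)^t$, which proves (2). Substituting back gives
$$\|x_N-z_N\|_2\le\eta\|Z_N\|_2+\eta\sqrt{2N}(e^h-1).$$

Since $\sum_i\Delta_i(x)=0$, we can bound $Z_N$ using (4) with $c_{t,i}=\Delta_i(z_{t-1})-\Delta_i(x)$. Centering does not increase a second moment, so we may take $s=\kappa\max_t\|z_t-x\|\le h\sqrt{2\kappa}\,v(x)$. With $e^h-1\le2h$, this gives (3). ∎

### B.2 Proof of Theorems 1 and 2

If $A=0$, the claims are trivial. Otherwise $\varepsilon=P^{-5}e^{-A}$. We have $A\le\frac32\log(NE)$, so $\eta_r\le1/\kappa$ and $\kappa A\le2P/C_0$.

Condition on $y_{r-1}$ and put $v_0=v(y_{r-1})$. In round $r$ we have $hE=A\gamma^r$. We claim that
$$\|v(y_r)\|_2\le e^{-A\gamma^r/\kappa+c_r}v_0+\frac{\gamma^r}{P}e^{-A\theta_r}(1+v_0)+c_r',\tag{5}$$
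for nonnegative numbers with $\sum_rc_r\le1$ and $\sum_rc'_r\le P^2/(E\sqrt N)$.

**Case $E<P^2$.** By (2), every machine ends within $\|\cdot\|_2$-distance $E\eta_r\sqrt{2N}e^{hE}$ of $\Phi^E(y_{r-1})$. So does their average. Since $N^{-1/2}\le P^3\varepsilon$, this changes $v$ by at most
$$A\gamma^rP^3\varepsilon e^{A\gamma^r}\le\frac{\gamma^r}Pe^{-A\theta_r}.$$
Thus (5) holds with $c_r=A^2\gamma^{2r}/(2\kappa NE)$ and $c'_r=0$.

**Case $E\ge P^2$.** Now $h\le1$ and $Eh^2\le1/10$. Let $x_k^m$ be the iterate of machine $m$ after $k$ epochs of the round, and let $V_k=\max_m\|v(x^m_k)\|_2$. Lemma 6 gives $V_{k+1}\le e^{-h/\kappa+5h^2}V_k+2h^2/\sqrt N$. Therefore
$$V_k\le e^{-hk/\kappa+5Eh^2}v_0+4Eh^2/\sqrt N.\tag{6}$$
In particular, $1+V_k\le2(1+v_0)$. By (3), every epoch satisfies $\|x^m_{k+1}-\Phi(x^m_k)\|_2\le\delta$, where
$$\sqrt{\kappa/2}\,\delta=4h^2N^{-1/2}(1+v_0).$$

On $\mathcal F_{\rm obj}$, comparing two machines with $\Phi^k(y_{r-1})$ gives $\|x^m_k-x^1_k\|_2\le2Ee^{hk}\delta$.

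On $\mathcal F_{\rm cmp}$, all $x_k^m$ have the same law. The map $\mathbb E_\sigma\Phi_\sigma$ is $e^h$-Lipschitz, so the law of total variance gives
$$\operatorname{Var}(x^m_{k+1})\le e^{2h}\operatorname{Var}(x^m_k)+\delta^2.$$
Hence $\|x^m_k-x^1_k\|_2\le2\sqrt E\,e^{hk}\delta$.

In both classes, the mean $\bar x_k$ of the local iterates therefore satisfies
$$\|v(\bar x_k)\|_2\le V_k+8(hE)^2\varepsilon e^{hk}(1+v_0).\tag{7}$$
Taking $k=E$ proves (5) with $c_r=5A^2\gamma^{2r}/E$ and $c'_r=4A^2\gamma^{2r}/(E\sqrt N)$.

**Unrolling.** Let $W_r=\|v(y_r)\|_2$, now without conditioning. Since $\theta_r\ge\gamma^r/\kappa$, (1) and (5) give
$$W_r\le e^{-A(\theta_r-\theta_{r-1})+c_r+\gamma^r/P}\,W_{r-1}+\frac{\gamma^r}Pe^{-A\theta_r}+c'_r.$$
As $W_0\le1$, we obtain
$$W_R\le e^2\Big(2e^{-A\theta_R}+\frac{P^2}{E\sqrt N}\Big).$$
Squaring proves Theorem 1. In Theorem 2, the last term is at most $e^{-A}$ and is absorbed by the first. ∎

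### B.3 Constant step-sizes

Let $E\ge P^2$ and $\eta_r\equiv\eta_1$, so $h=A\gamma/E$. Inequalities (6) and (7) still hold. In round $r$, apply (7) at $k=\lceil E\gamma^{r-1}\rceil$, for which $A\gamma^r\le hk\le A\gamma^r+1$. For each later epoch $j\ge k$, Lemma 6 gives
$$\sqrt{\kappa/2}\,\|x^m_{j+1}-x^m_j\|_2\le3hV_j+2h^2/\sqrt N.$$
Sum these displacements using (6). With $c'=4A^2/(E\sqrt N)$, we get
$$W_r\le P\big(e^{-A\gamma^r/\kappa}W_{r-1}+e^{-A\theta_r}+c'\big).$$
By induction, $W_R\le(2P)^R(e^{-A\theta_R}+c')$. ∎

## C The construction for the lower bounds

We first build an instance for given step-sizes. Appendix C.4 removes this dependence. Define the scales
$$\ell_r=P^{-40r}\varepsilon^{\theta_r},\qquad g_r=P^2\ell_r,\qquad w_r=P^5\ell_r,\qquad s_r=P^7\ell_r.$$
By the choice of $P$, both $\log(1/\varepsilon)$ and $D:=\log(1/\ell_R)$ are at most $P/100$.

Put $\alpha=1+1/P$, $\beta=\kappa-1/P$ and $\hat u_0=1$. If $\hat u_{r-1}(1-\alpha\eta_r)^B\ge\ell_r$, call round $r$ *short* and let $\hat u_r$ be this value. Otherwise call it *long* and let $\hat u_r=\ell_r$. In both cases $\ell_r\le\hat u_r\le1$. Let $r_1<\dots<r_n$ be the long rounds, and set $r_0=0$ and $r_{n+1}=R+1$.

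### C.1 The objective

We use three scalar functions.

- $S(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right.
- $\psi(t)=S((t+1)/3)$. It satisfies $\psi'\ge4/9$ on $[0,1]$.
- $\phi$ is given by $\phi(0)=0$ and $\phi'(t)=\operatorname{sign}(t)\min\{|t|,(6-|t|)_+\}$.

A stage has a *clock* $u$, an unstable coordinate $z$, and two *counters* $a,b$. For Theorem 4 it also has two vectors $p,q\in\mathbb R^N$. Define
$$\Psi(z,a,b)=\beta\phi(z)+P^{-2}\big[S(z-1)\psi(a)+S(-z-1)\psi(b)\big],$$
$$\Xi(z,p,q)=P^{-2}\big[S(\|p\|^2)\psi(z)+S(\|q\|^2)\psi(-z)\big],$$
$$\chi_r(U)=S(U/s_r-1)\,S(2-2U/\ell_{r-1}).$$
The window $\chi_r$ equals $1$ on $[2s_r,\ell_{r-1}/2]$ and vanishes outside $(s_r,\ell_{r-1})$. Let
$$G_r=\frac\alpha2U_+^2-\chi_r(U)\left[w_r^2\,\Psi\Big(\frac{(z,a,b)}{w_r}\Big)+\xi_r^2\,\Xi\Big(\frac{(z,p,q)}{\xi_r}\Big)\right].$$
The scale $\xi_r\in(0,w_r]$ is chosen in Appendix D. For Theorem 3, the $\Xi$ term and the variables $p,q$ are omitted.

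We link the stages by setting $U_1=u_1$ and
$$U_{j+1}=u_{j+1}-\ell_{r_j}\,S\Big(2-\frac{u_{j+1}}{g_{r_j}}\Big)\left[1-S\Big(\frac{a_j}{g_{r_j}}\Big)S\Big(\frac{b_j}{g_{r_j}}\Big)\right].$$
The objective is
$$F=\sum_{j=1}^nG_{r_j}(U_j,z_j,a_j,b_j,p_j,q_j)+\frac\alpha2(U_{n+1})_+^2.$$
Initially $u_j=\ell_{r_{j-1}}$ and all other variables are zero. Then $U_1=1$ and $U_j=0$ for $j\ge2$, so $F(y_0)=\alpha/2\le1$.

Each component will be $F$ plus a linear function of the $z_j$, $p_j$ or $q_j$. We call these linear terms the *noise*. On every machine, they sum to zero over the $N$ components.

**Lemma 7.** *Every summand of $F$ is nonnegative, $F^*=0$, $F$ is $1$-PŁ, and $\nabla F$ is $\kappa$-Lipschitz.*

*Proof.* The bracket in $G_r$ lies in $[0,C\kappa w_r^2]$, and its gradient has norm at most $C\kappa w_r$. Its Hessian is $\beta\phi''(z/w_r)$ in the $zz$ entry, plus a matrix of norm $\mathcal O(P^{-2})$. Also $|\chi_r'|\le C/s_r$, $|\chi_r''|\le C/s_r^2$ and $w_r/s_r=P^{-2}$. Since $\chi_r(U)=0$ for $U\le s_r$, it follows that
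$$0\le G_r\le\frac\alpha2U_+^2,\qquad|\partial_UG_r-\alpha U_+|\le P^{-2}U_+.\tag{8}$$
Moreover, $\nabla^2G_r$ is within $\mathcal O(\kappa/P^2)$ of a diagonal matrix. The only nonzero entries of that matrix are $\alpha1_{U>0}$ for $U$ and $-\beta\chi_r\phi''$ for $z$.

We have $U_j\le u_j$, so $F=0$ when all $u_j\le0$. Also $\partial U_j/\partial u_j\ge1$, and $u_j$ occurs only in summand $j$. Therefore
$$\|\nabla F\|^2\ge(\alpha-P^{-2})^2\sum_j(U_j)_+^2\ge\alpha\sum_j(U_j)_+^2\ge2F.$$

For smoothness, fix $j\ge2$ and let $g=g_{r_{j-1}}$. The gradient of $U_j-u_j$ has norm $\mathcal O(P^{-2})$. Its Hessian has norm $\mathcal O(P^{-2}/g)$ and vanishes unless $u_j\le2g$, in which case $|\partial_UG|\le4g$. By the chain rule, the Hessian of each summand is within $\mathcal O(\kappa/P^2)$ of the diagonal matrix above, placed on $(u_j,z_j)$. The chain rule applies almost everywhere because the inner map is a submersion.

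Summands whose indices differ by at least two share no variables. So, almost everywhere,
$$\|\nabla^2F\|\le\max\{\alpha,\beta\}+\mathcal O(\kappa/P^2)\le\kappa.$$
Since $\nabla F$ is locally Lipschitz, it is $\kappa$-Lipschitz. ∎

### C.2 The invariant

Let $r_{j-1}\le r<r_j$. We say that $y_r$ is *on schedule* if

1. $a_i,b_i\ge g_{r_i}$ for every $i<j$;
2. $u_j=\hat u_r$, and the other variables of stage $j$ are zero;
3. all later stages have their initial values.

The point $y_0$ is on schedule. If $y_R$ is on schedule, then $U_{n+1}=\hat u_R$, so
$$F(y_R)\ge\ell_R^2/2.\tag{9}$$

Consider a machine that starts a round from a point on schedule, with current stage $j$.

**Earlier stages.** For $i<j$, summand $i$ can only increase $a_i$ and $b_i$. Summand $i+1$ does not move them, because its gate is saturated. So condition 1 persists, also after averaging, and $U_j=u_j$.

**Later stages.** As long as $a_jb_j=0$, every later stage has $U=0$, and its summand has zero gradient. Only noise moves these stages, and it cancels at the end of each epoch.

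**The current stage.** As long as $a_jb_j=0$, stage $j$ therefore follows RR on its own summand and noise, with $U=u$. We call the latter process the *isolated trajectory*.

In a short round $r$, the clock stays at or above $\ell_r\ge\ell_{r_j-1}$. The window is off, so the clock contracts by exactly $1-\alpha\eta_r$ per step, and the noise cancels. Thus short rounds preserve the invariant.

A long round $r$ preserves the invariant if the following holds:

> **(★)** On every isolated trajectory at most one counter ever becomes positive, and both counters average to at least $g_r$ at the end of the round.

### C.3 Estimates for a long round

Fix a long round $r$ that starts on schedule. Drop the index $r$ from $\eta,g,w,s,\xi$. Subscripts $t\in\{0,\dots,B\}$ now count steps on an isolated trajectory. Put
$$\bar u_t=\hat u_{r-1}(1-\eta)^t,\qquad H=\min\{B,\lceil D/\eta\rceil\},\qquad\Gamma=1+\eta\beta,$$
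$$Q=\begin{cases}\varepsilon^{-\gamma^r}&\text{if }\eta<P^{-2},\\1&\text{otherwise.}\end{cases}$$
Since $w\le\varepsilon^{\theta_r}$, we have $w/Q\le\varepsilon$ when $\eta<P^{-2}$. Let $t_0$ be the first $t$ with $\bar u_t\le\ell_{r-1}/2$, and set
$$t_1=t_0+\left\lceil\frac{\log(P^{14}Q)}{\log\Gamma}\right\rceil,\qquad t_2=t_1+\lceil5/\eta\rceil+\lceil1/\eta\rceil.$$

**Lemma 8 (Clock).** *We have $\eta B\ge1$ and $t_2<H$. On every isolated trajectory, $\chi_r(u_t)=1$ for $t_0\le t\le t_2$, and $\chi_r(u_t)=0$ for $t\ge H$.*

*Proof.* By (8), each step multiplies $u$ by a factor between $(1-\eta)(1-4\eta/P)$ and $1-\eta$. Since $\eta H\le2D$,
$$\bar u_t/2\le u_t\le\bar u_t\qquad(t\le H).$$

Bernoulli's inequality gives $(1-\eta)^{1+2/P}\le1-\alpha\eta$. The round is long, so $\bar u_B\le\ell_re^{2D/P}\le2\ell_r$. Consequently $e^{-2\eta B}\le2\ell_r/\ell_{r-1}$, which gives $\eta B\ge1$. Whichever term defines $H$, we have $\bar u_H\le2\ell_r<s$. This proves the last claim.

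It remains to show that $\bar u_{t_2}\ge4s$. Let $\rho=-\log(1-\eta)/\log\Gamma$. For $\eta\le1/2$ we have $\rho\le2$. If $\eta<P^{-2}$, then
$$\rho\le\frac{1/\beta+\eta}{1-\eta}\le\frac1\kappa+\frac1P.$$
So $Q^{-\rho}\ge\frac12\varepsilon^{\gamma^r/\kappa}$ for both values of $Q$. Using $\bar u_{t_0}\ge\ell_{r-1}/4$, $(1-\eta)^{1/\eta}\ge1/4$ and (1), we get
$$\bar u_{t_2}\ge2^{-17}\ell_{r-1}(P^{14}Q)^{-\rho}\ge2^{-18}P^{-28}\ell_{r-1}\varepsilon^{\gamma^r/\kappa}=2^{-18}P^{12}\ell_r\ge4s.\qquad∎$$

**Lemma 9 (Counters).** *Consider an isolated trajectory on which the $\Xi$ term never pushes $z$ toward zero. Suppose that the noise in $z$ sums to at most $w/2$ in absolute value over every subinterval of $[0,H]$. Then at most one counter ever becomes positive. If $z_t\ge w$ for some $t\in[t_0,t_1]$, then $a_B\ge Pg/3$. If $z_t\le-w$ for such a $t$, then $b_B\ge Pg/3$.*

*Proof.* The $\Psi$ term also never pushes $z$ toward zero. So if $z_t\ge w$, induction gives $z_{t'}\ge z_t-w/2$ for $t\le t'\le H$. The symmetric statement holds if $z_t\le-w$.

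The counters never decrease, and they are frozen from time $H$ on. Counter $a$ grows only when $z>w$, and $b$ grows only when $z<-w$. This proves the first claim.

Now let $z_t\ge w$ with $t\in[t_0,t_1]$. By Lemma 8, the window equals $1$ until time $t_2$. While $w/2\le z\le3w$, the gradient adds at least $\eta w/2$ to $z$ per step. So $z$ reaches $3w$ within $\lceil5/\eta\rceil$ steps, and then stays above $2w$ until time $H$.

In each of the next $\lceil1/\eta\rceil$ steps, $a$ gains at least $4\eta w/(9P^2)$, unless it already exceeds $w$. Hence $a_B\ge w/(3P^2)=Pg/3$. The argument for $b$ is symmetric. ∎

**Pairs of steps.** Both lower bounds use the same pairs of steps. Let $d=\min\{\lfloor N/2\rfloor,\lceil1/(\kappa\eta)\rceil\}$. Since $\eta B\ge1$,
$$\eta\ge\frac1{NE},\qquad\frac1{PE}\le\eta d\le1.\tag{10}$$
Cut each epoch into blocks of $2d$ consecutive steps, and discard a shorter remainder. Take the first $n_0=\lceil1/(\kappa\eta d)\rceil$ blocks that start after $t_0$. In each block, pair every step $t$ in the first half with $t+d$. This gives at least $1/(\kappa\eta)$ disjoint pairs.

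Consecutive blocks start less than $4d$ apart, so all paired steps precede $t_*:=t_0+6dn_0$. Since $dn_0\le2/(\kappa\eta)+1$ and $\Gamma\le\min\{e^{\kappa\eta},\kappa\}$,
$$\Gamma^{t_*-t_0}\le e^{12}\kappa^6\le P^6.\tag{11}$$
In particular, $t_*\le t_1$.

### C.4 One instance for all step-sizes

Given $J$ instances, combine their corresponding components as
$$f(x_1,\dots,x_J)=\frac1J\sum_{l=1}^Jf^{(l)}(\sqrt J\,x_l).$$
This preserves every condition in Definition 1. Under local RR, $\sqrt Jx_l$ evolves exactly as on instance $l$. So the combined error is at least $1/J$ times the error of each instance.

Our instances depend on the step-sizes only through the set of long rounds and one parameter for each long round. That parameter will take at most $P$ values. Combining all of these instances therefore costs a factor of at most $(P+1)^R\le P^{2R}$.

## D Proof of lower bound for identical objectives (Theorem 4)

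For a long round $r$, choose $\xi_r=w_r/(P^4Q)$, which has two possible values. Let $\zeta_i=\mathbf e_i-\mathbf 1/N\in\mathbb R^N$, and set
$$f_i^m=F+\frac1P\sum_j\langle\zeta_i,p_j\rangle\quad(m\le M/2),\qquad f_i^m=F+\frac1P\sum_j\langle\zeta_i,q_j\rangle\quad(m>M/2).$$
Then $F^m=F$, and the gradient deviation is at most $\sqrt R/P\le1$. By Lemma 7, the instance lies in $\mathcal F_{\rm obj}$.

Consider a long round and the isolated trajectory of a machine $m\le M/2$. Here $q$ stays zero, and $z$ receives no noise. So $z$ is nonnegative and nondecreasing, and Lemma 9 applies.

We first check that $\xi\le\eta\sqrt d/(4P)$. If $\eta<P^{-2}$, then $\xi\le\varepsilon/P^4$, while (10) gives $\eta\sqrt d\ge\varepsilon/P$. Otherwise $\xi\le P^{-4}$ and $\eta\sqrt d\ge P^{-2}$.

Any $d$ distinct vectors $\zeta_i$ have a sum of norm $\sqrt{d(1-d/N)}\ge\sqrt{d/2}$. The gradient of $G_r$ in $p$ has norm at most $3\xi/P^2$. So for each pair $(t,t+d)$, whatever the permutation,
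$$\|p_{t+d}-p_t\|\ge\frac\eta P\sqrt{d/2}-\frac{3\eta d\,\xi}{P^2}\ge2\xi.$$
Thus $\|p\|\ge\xi$ at one of the two times. The next step raises $z$ by at least $4\eta\xi/(9P^2)$, unless $z$ already exceeds $\xi$. Summing over the pairs gives
$$z_{t_*}\ge\frac{4\xi}{9\kappa P^2}\ge\frac{w}{P^7Q}.$$

From then on, each step multiplies $z$ by at least $\Gamma$ until it reaches $w$. By (11), $\Gamma^{t_1-t_*}\ge P^8Q$, so $z_{t_1}\ge w$. Lemma 9 gives $a_B\ge Pg/3$.

Symmetrically, every machine $m>M/2$ ends with $b_B\ge Pg/3$. Each group contains at least $M/3$ machines, so (★) holds. Hence $y_R$ is on schedule for every choice of permutations. By (9) and Appendix C.4, the combined instance has error at least $\frac12P^{-82R}\varepsilon^{2\theta_R}$. ∎

## E Proof of lower bound for identical components (Theorem 3)

Let $\zeta_i=1$ for $i\le N/2$ and $\zeta_i=-1$ otherwise. Write $\zeta(t)$ for the sign that a machine uses at step $t$.

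**Lemma 10 (Anti-concentration).** *Fix disjoint pairs $(t,t')$ of steps, each pair within one epoch, and real coefficients $c_t$. Let $Z$ depend only on the signs at unpaired steps. With probability at least $1/32$,*
$$\Big|Z+\sum_{t\text{ paired}}c_t\zeta(t)\Big|\ge\frac14\Big(\sum_{(t,t')}(c_t-c_{t'})^2\Big)^{1/2}.$$

*Proof.* Each pair has unequal signs with probability at least $1/2$. So with probability at least $1/3$, the unequal pairs carry at least a quarter of $\sum(c_t-c_{t'})^2$.

Condition on the unpaired signs and on the unordered signs of every pair. The sum is then a constant plus $Y=\sum\pm(c_t-c_{t'})$, with independent fair signs over the unequal pairs. Since $\mathbb EY^4\le3(\mathbb EY^2)^2$, the Paley–Zygmund inequality gives $|Y|\ge\frac12(\mathbb EY^2)^{1/2}$ with probability at least $3/16$. By symmetry, on at least half of this event the constant does not reduce the absolute value. ∎

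We prove the two terms of Theorem 3 on separate instances and combine them as in Appendix C.4.

### E.1 The term $(NE^3)^{-\theta_R}$

If $\ell_R<1/(E\sqrt N)$, the first term of Theorem 3 is at most the second. So assume $\ell_R\ge1/(E\sqrt N)$.

For a long round $r$, let $\omega_r$ be the largest integer power of $2$ that is at most
$$\min\Big\{\frac1P,\ \frac{w}{4P^2\eta\sqrt d}\Big\}.$$
By (10), $\omega_r\ge\ell_R/2\ge2^{-P}$, so it has at most $P$ possible values. Set
$$f_i^m=F+\zeta_i\sum_j\omega_{r_j}z_j.$$
The gradient deviation is at most $\sqrt R/P\le1$, so the instance lies in $\mathcal F_{\rm cmp}$. Fix a long round that starts on schedule, and write $\omega=\omega_r$.

**The noise is small.** Complete epochs cancel. So for $t\le H$, the sum $\zeta(1)+\dots+\zeta(t)$ reduces to at most $\min\{N,H\}\le P^2d$ signs drawn without replacement.

A sum of $l$ such signs exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2l)}$ (Hoeffding, 1963). By a union bound, with probability at least $1-e^{-P}$, all these sums are at most $P^2\sqrt d$ in absolute value on all machines. On this event the noise over any subinterval of $[0,H]$ is at most $2\eta\omega P^2\sqrt d\le w/2$. So Lemma 9 applies to every machine.

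**The machines escape.** If $|z_t|<w$ throughout $[t_0,t_1]$, the dynamics of $z$ are linear there, and
$$z_{t_1}=\Gamma^{t_1-t_0}Y,\qquad Y:=z_{t_0}-\eta\omega\sum_{t=t_0+1}^{t_1}\Gamma^{-(t-t_0)}\zeta(t).$$
By (11), the two coefficients of each pair in $Y$ differ by at least $P^{-6}\eta^2\omega\beta d$. There are at least $1/(\kappa\eta)$ pairs, and $\beta^2\ge\kappa$. The value $z_{t_0}$ depends only on unpaired signs. By Lemma 10, with probability at least $1/32$,
$$|Y|\ge\tfrac14P^{-6}\omega\eta^{3/2}d\ge P^{-9}\min\big\{\eta^{3/2}d,\ w\sqrt{\eta d}\big\}.$$

By (10) and $w\ge1/(E\sqrt N)$, the minimum is at least $\varepsilon/P$. If $\eta\ge P^{-2}$, it is also at least $w/P^3$. In both cases $|Y|\ge w/(P^{12}Q)$, so $\Gamma^{t_1-t_0}|Y|\ge w$. Therefore, with probability at least $1/32$, $|z_t|\ge w$ for some $t\in[t_0,t_1]$.

**Both counters are raised.** Flipping all signs maps an isolated trajectory $(u,z,a,b)$ to $(u,-z,b,a)$. So each of the two escape events in Lemma 9 has probability at least $1/64$.

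Split the machines into two groups of size at least $M/3$. With probability at least $1/128$, at least a $1/128$ fraction of the first group escapes upward. Independently, the same holds for downward escapes in the second group.

Together with the noise event, this has probability at least $128^{-2}-e^{-P}\ge1/P$. On it, both counters average to at least $Pg/1152\ge g$, so (★) holds.

Different rounds use independent permutations. Hence $y_R$ is on schedule with probability at least $P^{-R}$. By (9) and Appendix C.4, the combined instance has expected error at least $\frac12P^{-83R}\varepsilon^{2\theta_R}$.

### E.2 The term $1/(NK^2)$

Take $y_0=1$ and
$$f^m_i(x)=\tfrac12x_+^2+(-x)_+^2+\zeta_ix.$$
Then $F'(x)=(3x-|x|)/2$, and the instance lies in $\mathcal F_{\rm cmp}$. Consider one epoch on one machine, with iterates $x_0,\dots,x_N$ and step-size $\eta\in(0,1/2]$. We have
$$\mathbb Ex_{t+1}=(1-\tfrac32\eta)\,\mathbb Ex_t+\tfrac\eta2\,\mathbb E|x_t|.\tag{12}$$

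In this subsection let $d=\min\{N/2,\lceil1/\eta\rceil\}$, so $\eta d\le3/2$. Lemma 10 with coefficients $1$ and $0$ shows that the sum of any $d$ signs of the epoch has expected absolute value at least $\sqrt d/128$. The update rule gives
$$\eta\Big|\sum_{i=t+1}^{t+d}\zeta(i)\Big|\le|x_t|+|x_{t+d}|+2\eta\sum_{i=t}^{t+d-1}|x_i|.$$
Summing over $N-2d\le t<N-d$ yields
$$\sum_{i=N-2d}^{N-1}\mathbb E|x_i|\ge\frac{\eta d^{3/2}}{512}.$$

Let $\lambda=(1-\frac32\eta)^N$. We have $(1-\frac32\eta)^{2d}\ge e^{-9}$ and $\eta d\ge(1-\lambda)/3$. Unrolling (12) gives
$$\mathbb Ex_N\ge\lambda\,\mathbb Ex_0+c\,\eta^2d^{3/2}\ge\lambda\,\mathbb Ex_0+\frac{c\,(1-\lambda)^2}{9\sqrt N}.$$
The final inequality between $\mathbb Ex_N$ and $\mathbb Ex_0$ also holds for $\eta=0$. Synchronization does not change the mean over machines.

Let $\lambda_k$ be the value of $\lambda$ in epoch $k\in[K]$. Put $\pi_0=\prod_k\lambda_k$ and $\pi_k=(1-\lambda_k)\prod_{l>k}\lambda_l$. These numbers sum to one. Unrolling over the epochs and applying the Cauchy–Schwarz inequality gives, for a smaller constant $c$,
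$$\mathbb Ey_R\ge\frac c{\sqrt N}\sum_{k=0}^K\pi_k^2\ge\frac{c}{\sqrt N\,(K+1)}.$$
Since $F(x)\ge x^2/2$, Jensen's inequality gives $\mathbb EF(y_R)\ge c/(NK^2)$. This argument used only that each permutation is uniform given the past. The proof of Theorem 3 is complete. ∎
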